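# MK CONTRACTIVITY AT ONE SCALE AND UNIFORM APPROXIMATION BY BANACH CONTRACTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a mapping from a closed convex subset of a Hilbert space into a Hilbert space sends points at distance less than $\rho$ to points at distance at most $\varepsilon$. We prove that it is uniformly within $K\varepsilon$ of an $(\varepsilon/\rho)$-Lipschitz mapping, where $K$ is an absolute constant. Neither continuity nor boundedness is assumed, and the constant $\varepsilon/\rho$ cannot be lowered. In particular, the Meir-Keeler condition for one pair $(\varepsilon,\delta)$ places such a mapping within $K\varepsilon$ of a Banach contraction with constant $\varepsilon/(\varepsilon+\delta)$. Also, a self-mapping of a Hilbert space of dimension at least two that does not expand one positive distance is a bounded perturbation of a nonexpansive mapping.

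**Keywords.** Kirszbraun theorem; Meir-Keeler contraction; Nonexpansive mapping; Uniform approximation; Viscosity method.

## 1. Introduction

Let $H$ and $H'$ be real Hilbert spaces, and let $S$ be a nonempty closed convex subset of $H$, with nearest point projection $Proj_S$. Recall that $\mathscr C:S\to H'$ is $c$-Lipschitz if
$$\|\mathscr Cx-\mathscr Cy\|\le c\|x-y\|,\quad\forall x,y\in S.$$
It is nonexpansive if one can take $c=1$, and a Banach contraction if one can take $c<1$.

Recall also that $\mathscr C$ is a Meir-Keeler (MK) contraction if to every $\varepsilon>0$ there corresponds a $\delta>0$ with
$$\|x-y\|<\varepsilon+\delta\ \Longrightarrow\ \|\mathscr Cx-\mathscr Cy\|<\varepsilon,\quad\forall x,y\in S.\tag{1.1}$$
The usual definition asks this only for $\|x-y\|\ge\varepsilon$. That definition forces $\mathscr C$ to shorten every positive distance, so it gives (1.1) with the same $\delta$.

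Meir and Keeler [9] extended the contraction principle to this class in 1969. In 2000, Moudafi [11] used a Banach contraction to select a fixed point of a nonexpansive mapping. In 2007, Suzuki [12] admitted MK contractions into this viscosity method, and S. Takahashi and W. Takahashi [13] applied the method to equilibrium problems. In 2022, Li and Yang [7] combined the two developments in the iteration
$$\begin{cases}y_n\in S,\quad\langle y-y_n,y_n-x_n\rangle+r_n\mathscr B(y_n,y)\ge0,\quad\forall y\in S,\\ x_{n+1}=\alpha_n\mathscr Ny_n+\beta_n\mathscr Cy_n+\gamma_nx_n,\end{cases}\tag{1.2}$$
where $\mathscr B$ is a monotone bifunction, $\mathscr N:S\to H$ is nonexpansive, and $\mathscr C:S\to H$ is an MK contraction.

The basic tool for MK viscosity methods is an observation of Suzuki [12]; see Kohlenbach and Pinto [6] for a quantitative treatment. On a convex set, an MK contraction has for each $\varepsilon>0$ a constant $c_\varepsilon<1$ such that
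$$\|\mathscr Cx-\mathscr Cy\|\le c_\varepsilon\|x-y\|\quad\text{whenever }\|x-y\|\ge\varepsilon.$$
The boundedness argument in [7] invokes this inequality for all pairs $x,y$. In general it fails for close pairs, but this use of it suggests a question. *Can one make it true for all pairs by moving the values of $\mathscr C$ by $O(\varepsilon)$, with the constant $\varepsilon/(\varepsilon+\delta)$ suggested by (1.1)? Does one pair $(\varepsilon,\delta)$ suffice?*

Put $c=\varepsilon/(\varepsilon+\delta)$. Subdividing segments in (1.1) gives
$$\|\mathscr Cx-\mathscr Cy\|\le c\|x-y\|+\varepsilon.\tag{1.3}$$
For real-valued mappings, (1.3) and McShane's infimal formula [8] answer the question. Vestfrid [16] studied the approximation of almost nonexpansive mappings, with applications to spaces of continuous functions. For Hilbert targets, the classical tool is Kirszbraun's theorem, as developed by Grünbaum and Zarantonello [4] and Minty [10]; see also [2, Chapters 1 and 2]. From (1.3) it yields, for each $L>c$, an $L$-Lipschitz approximation with error
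$$\frac{\varepsilon L}{\sqrt{2(L^2-c^2)}}.$$
This bound blows up as $L\downarrow c$. In fact, (1.3) alone gives no approximation at $L=c$, even for curves in the plane (Remark 3.2).

In this paper, we answer both parts of the question affirmatively. We reach $L=c$ with error $K\varepsilon$, where $K$ is independent of $\delta$, of $S$, and of the dimensions. The result includes the limiting case $\delta=0$. There it gives a one-sided, approximate counterpart of the Beckman-Quarles theorem [1], according to which a self-mapping of $\mathbb R^d$, $d\ge2$, that preserves one positive distance is an isometry. To our knowledge, these approximation results are new.

The proof starts from a simple fact. If a continuous mapping of a line does not expand the distance one, then its averages over unit segments form a nonexpansive mapping. Different lines through a point produce different averages, and the main work is to reconcile them with an error independent of the dimension.

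## 2. Tools

We begin with two known results. Kirszbraun's theorem [5, 15] states that a nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. The following consequence is classical; compare [2, 4, 10].

**Lemma 2.1.** *Let $a>0$, and let $v:H\to H'$ satisfy $\|vx-vy\|^2\le\|x-y\|^2+2a^2$ for all $x,y$. Then there is a nonexpansive $g:H\to H'$ with $\|gx-vx\|\le a$ for all $x$.*

*Proof.* Let $\{u_x\}_{x\in H}$ be an orthonormal family in another Hilbert space $H''$. The mapping $(x,au_x)\mapsto vx$ is nonexpansive on a subset of $H\oplus H''$. Extend it to a nonexpansive $V$ on $H\oplus H''$, and put $gx=V(x,0)$. □

The next lemma is used only in Corollary 3.3.

**Lemma 2.2.** [3], [7, Theorem 3.1 for Banach contractions] *Let $\mathscr B:S\times S\to\mathbb R$ be convex and lower semicontinuous in its second variable, and suppose that, for all $x,y,z\in S$,*
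$$\mathscr B(x,x)=0,\qquad\mathscr B(x,y)+\mathscr B(y,x)\le0,\qquad\limsup_{t\downarrow0}\mathscr B(tz+(1-t)x,y)\le\mathscr B(x,y).$$
*Let $\mathscr N:S\to H$ be nonexpansive, with*
$$\Omega=\{x\in S:\mathscr Nx=x,\ \mathscr B(x,y)\ge0\ \forall y\in S\}\neq\emptyset.$$
*Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum one, and assume that $\beta_n\to0$, $\sum\beta_n=\infty$, $0<\liminf\gamma_n\le\limsup\gamma_n<1$, $\inf r_n>0$, and $r_{n+1}-r_n\to0$.*

*Then the first line of (1.2) defines $y_n$ as a nonexpansive function of $x_n$. If $\mathscr C:S\to H$ is a Banach contraction, then, for every $x_0\in H$, $\{x_n\}$ converges strongly to the fixed point of $Proj_\Omega\mathscr C$.*

In the rest of this section, $f:H\to H'$ is a **continuous** mapping such that
$$\|x-y\|\le1\ \Longrightarrow\ \|fx-fy\|\le1.\tag{2.1}$$
Subdividing segments shows that, for every integer $k\ge0$,
$$\|x-y\|\le k\ \Longrightarrow\ \|fx-fy\|\le k.\tag{2.2}$$
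In particular, $\|fx-fy\|\le\|x-y\|+1$. For $x\in H$, a unit vector $e\in H$, and $t\ge1$, put
$$M(x,e,t)=\int_{t-1/2}^{t+1/2}f(x+re)\,dr.$$
A *test* is a triple $(e,E,t)$, where $e\in H$ and $E\in H'$ are unit vectors and $t\ge1$. Its associated function is
$$\psi(z)=\langle fz,E\rangle-\langle z,e\rangle,\quad z\in H.$$
This function is continuous and grows at most linearly. We write $a^\pm=\max\{\pm a,0\}$.

**Lemma 2.3.** *For every test $(e,E,t)$, there is a bounded $1$-periodic function $\sigma$ such that $s\mapsto s+\sigma(s)$ is nondecreasing,*
$$\bar\sigma:=\int_0^1\sigma(s)\,ds\ge\langle M(0,e,t),E\rangle-t,\tag{2.3}$$
*and*
$$\psi(z)\ge\sigma(\langle z,e\rangle-\kappa)-\kappa\quad\text{whenever }z\in H\text{ and }\kappa\ge\|z\|^2/t.\tag{2.4}$$

*Proof.* For $s\in\mathbb R$, let $r(s)$ be the point of $[t-\frac12,t+\frac12)$ with $r(s)-s\in\mathbb Z$. The function $\sigma_0(s)=\psi(r(s)e)$ is bounded and $1$-periodic, and its mean is $\langle M(0,e,t),E\rangle-t$.

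Let $\kappa\ge\|z\|^2/t$, $s=\langle z,e\rangle-\kappa$, and $r=r(s)$. Since $2r\ge t$,
$$\|re-z\|\le\frac{\|re-z\|^2+r^2}{2r}=r-\langle z,e\rangle+\frac{\|z\|^2}{2r}\le r-s.$$
As $r-s$ is an integer, (2.2) gives $\langle f(re)-fz,E\rangle\le r-s$. This is (2.4) for $\sigma_0$. Now put
$$\sigma(s)=\sup_{\lambda\ge0}\big(\sigma_0(s-\lambda)-\lambda\big).$$
Then $\sigma$ is bounded and $1$-periodic, $\sigma\ge\sigma_0$, and $s+\sigma(s)=\sup_{s'\le s}(s'+\sigma_0(s'))$ is nondecreasing. Applying (2.4) for $\sigma_0$ with $\kappa+\lambda$ in place of $\kappa$ gives (2.4) for $\sigma$. □

We fix such a function $\sigma$ for each test. The next two lemmas provide two ways of averaging its argument. The first uses the Jackson kernel from approximation theory. Set
$$N=10^5,\qquad h(s)=\frac{12}{\pi}\,\frac{\sin^4(s/2)}{s^4},\qquad A=2\sum_{k\in\mathbb Z}(|k|+N+1)^2\max_{[k,k+1]}h.$$
The function $h$ is an even probability density with $\int s^2h(s)\,ds=3$, and $\int h(s)\exp(-i\xi s)\,ds=0$ for $|\xi|\ge2$. The constant $A$ is finite, and
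$$\int_{\mathbb R}(|s|+1)h(s)\,ds\le3,\qquad N^2\le\int_{\mathbb R}(|s|+N)^2h(s)\,ds\le A.\tag{2.5}$$

**Lemma 2.4.** *Let $(e,E,t)$ be a test, let $u\in H$ be a unit vector with $|\langle u,e\rangle|\ge\frac12$, and let $\|z\|\le N$. Then*
$$\int_{\mathbb R}\psi(su+z)h(s)\,ds\ge\bar\sigma-\frac At.$$

*Proof.* Put $a=\langle z,e\rangle$, $c=\langle u,e\rangle$, and $T=1/|c|\in[1,2]$. Since $2\pi/T>2$, Poisson summation gives $\sum_kh(s+kT)=1/T$. The function $\sigma(a+cs)$ has period $T$, so
$$\int_{\mathbb R}\sigma(a+cs)h(s)\,ds=\bar\sigma.$$
For $k\in\mathbb Z$, let $\kappa_k=(|k|+N+1)^2/t$ and
$$\Delta_k(s)=\sigma(a+cs)-\sigma(a+cs-\kappa_k)+\kappa_k.$$
The monotonicity in Lemma 2.3 gives $\Delta_k\ge0$. Its integral over a period is $T\kappa_k$, and hence $\int_k^{k+1}\Delta_k\le2\kappa_k$. By (2.4),
$$\psi(su+z)\ge\sigma(a+cs)-\Delta_k(s),\quad\forall s\in[k,k+1].$$
Multiply by $h$, integrate, and sum over $k$. □

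The second way is to take a step of integer length in a direction tilted slightly from one test vector towards another.

**Lemma 2.5.** *Let $(e,E,t)$ and $(e',E',t')$ be tests with functions $\psi$ and $\psi'$, and suppose that $|\langle e,e'\rangle|\le\sqrt3/2$. Put $q=\langle E,E'\rangle-\langle e,e'\rangle$. There are continuous functions $w:[0,1]\to H$ and $b:[0,1]\to[0,\frac14]$ with the following properties.*

(a) *$\|w(\phi)\|=N$ and $\langle w(\phi),e\rangle=N-\phi$.*

(b) *For every nonnegative $1$-periodic Borel function $g$,*
$$\int_0^1b(\phi)\,g(\langle w(\phi),e'\rangle)\,d\phi\le\frac18\int_0^1g(s)\,ds.$$

(c) *For all $z\in H$ and $\phi\in[0,1]$,*
$$\psi(z+w(\phi))+b(\phi)\psi'(z+w(\phi))\le\psi(z)+b(\phi)\psi'(z)+Nq^+.$$

*Proof.* Write $e'=\cos\theta\,e+\sin\theta\,e^\perp$, where $e^\perp$ is a unit vector orthogonal to $e$ and $\theta\in[\pi/6,5\pi/6]$. Put
$$\omega=\arccos(1-\phi/N),\qquad w=N(\cos\omega\,e+\sin\omega\,e^\perp),\qquad b=\frac{\sin\omega}{\sin(\theta-\omega)}.$$
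Then (a) holds. Moreover, $\sin\omega\le\sqrt{2/N}\le1/200$ and $\sin(\theta-\omega)\ge2/5$, so $0\le b\le1/80$.

The quantity $\chi=\langle w,e'\rangle=N\cos(\theta-\omega)$ increases strictly with $\phi$. It ranges over an interval of length at most $\|w(1)-w(0)\|=\sqrt{2N}<450$. Since $d\phi=N\sin\omega\,d\omega$ and $d\chi=N\sin(\theta-\omega)\,d\omega$, we have $d\phi=b\,d\chi$. Thus
$$\int_0^1b\,g(\chi)\,d\phi=\int b^2g(\chi)\,d\chi\le\frac{450}{6400}\int_0^1g(s)\,ds,$$
which proves (b).

The identity $\sin(\theta-\omega)\,e+\sin\omega\,e'=(\sin\theta/N)\,w$ shows that $w$ is a positive multiple of $e+be'$. Let $\ell=\|e+be'\|\ge3/4$. Then $\langle w,e+be'\rangle=N\ell$, and
$$\|E+bE'\|=\sqrt{\ell^2+2bq}\le\ell+q^+.$$
Since $N$ is an integer, (2.2) yields
$$\langle f(z+w)-fz,E+bE'\rangle\le N\ell+Nq^+=\langle w,e+be'\rangle+Nq^+.$$
This is (c). □

We can now prove the central estimate. Its constants do not depend on the number of tests.

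**Lemma 2.6.** *Assume that $f0=0$. Let $(e_j,E_j,t_j)$, $j\in J$, be finitely many tests, and let $p_j>0$ have sum one. Put $q_{jk}=\langle E_j,E_k\rangle-\langle e_j,e_k\rangle$ and*
$$m=\sum_jp_jE_j,\qquad\tau=\sum_j\frac{p_j}{t_j},\qquad Q=\sum_{j,k}p_jp_kq_{jk}^+.$$
*Then*
$$\sum_jp_j\big(\langle M(0,e_j,t_j),E_j\rangle-t_j\big)\le3\|m\|+2NQ+4A\tau.$$

*Proof.* Let $\psi_j$ and $\sigma_j$ belong to the $j$th test. By (2.3), it suffices to bound $\sum_jp_j\bar\sigma_j$. Write $p(G)=\sum_{j\in G}p_j$, and let
$$G_j=\{k\in J:|\langle e_j,e_k\rangle|\le\sqrt3/2\}.$$

**Case 1: $p(G_j)\ge\frac12$ for every $j$.** Put $\kappa_j=N^2/t_j$ and
$$\eta_j=\int_0^1(\sigma_j-\bar\sigma_j)^+\,ds=\int_0^1(\sigma_j-\bar\sigma_j)^-\,ds.$$
Let $V_j=\{\phi\in[0,1]:\sigma_j(-\phi-\kappa_j)>\bar\sigma_j\}$, with Lebesgue measure $|V_j|$. The function $\mu_j=1+\mathbf 1_{V_j}-|V_j|$ is a probability density on $[0,1]$. It is bounded by $2$, and
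$$\int_0^1\sigma_j(-\phi-\kappa_j)\mu_j(\phi)\,d\phi=\bar\sigma_j+\eta_j.$$

Fix $j$ and $k\in G_j$, and take $w,b$ from Lemma 2.5 for this ordered pair. Apply part (c) at $z=0$, where $\psi_j$ and $\psi_k$ vanish. By part (a) and (2.4),
$$\sigma_j(-\phi-\kappa_j)+b(\phi)\,\sigma_k(\langle w(\phi),e_k\rangle-\kappa_k)\le Nq_{jk}^++\kappa_j+\kappa_k.$$
Integrate against $\mu_j$. In the second term, use $\sigma_k\ge\bar\sigma_k-(\sigma_k-\bar\sigma_k)^-$, the bound $\mu_j\le2$, and part (b). With $b_{jk}=\int_0^1b\mu_j\,d\phi\in[0,\frac14]$, we get
$$\bar\sigma_j+b_{jk}\bar\sigma_k+\eta_j-\tfrac14\eta_k\le Nq_{jk}^++\kappa_j+\kappa_k.\tag{2.6}$$

We next choose weights for these inequalities. Let $\pi_{jk}=p_jp_k/p(G_j)$ for $k\in G_j$, and let $\pi_{jk}=b_{jk}=0$ otherwise. Then $\sum_k\pi_{jk}=p_j$ and $\pi_{jk}\le2p_jp_k$. The mapping
$$(\lambda_k)_{k\in J}\longmapsto\Big(1-\frac1{p_k}\sum_j\lambda_j\pi_{jk}b_{jk}\Big)_{k\in J}$$
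sends $[\frac12,1]^J$ into itself and is $\frac12$-Lipschitz in the maximum norm. Its fixed point satisfies
$$\lambda_kp_k+\sum_j\lambda_j\pi_{jk}b_{jk}=p_k,\quad\forall k\in J.$$
Multiply (2.6) by $\lambda_j\pi_{jk}$ and sum over $j$ and $k$. The total coefficient of $\bar\sigma_k$ is $p_k$. The total coefficient of $\eta_k\ge0$ is
$$\lambda_kp_k-\frac14\sum_j\lambda_j\pi_{jk}\ge\frac{p_k}2-\frac{p_k}2=0.$$
Therefore
$$\sum_kp_k\bar\sigma_k\le2NQ+4N^2\tau\le2NQ+4A\tau.$$

**Case 2: $p(G_i)<\frac12$ for some $i$.** Put
$$u=e_i,\qquad P=J\setminus G_i,\qquad I=\{j\in J:|\langle e_j,u\rangle|<\tfrac12\}.$$
Then $p(P)>\frac12$ and $P\cap I=\emptyset$. Define
$$d_j=\bar\sigma_j-\frac A{t_j}-\int_{\mathbb R}\psi_j(su)h(s)\,ds.$$
Lemma 2.4 gives $d_j\le0$ for $j\notin I$.

Let $j\in I$ and $k\in P$. The line $\mathbb Ru$ makes an angle greater than $\pi/3$ with $\mathbb Re_j$ and an angle less than $\pi/6$ with $\mathbb Re_k$. Hence $|\langle e_j,e_k\rangle|\le\sqrt3/2$, and Lemma 2.5 provides $w,b$ for this ordered pair. For fixed $s$, part (a) and (2.4), with $\kappa=(|s|+N)^2/t_j$, give
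$$\int_0^1\psi_j(su+w(\phi))\,d\phi\ge\bar\sigma_j-\frac{(|s|+N)^2}{t_j}.$$
For fixed $\phi$, Lemma 2.4 gives
$$\int_{\mathbb R}\psi_k(su+w(\phi))h(s)\,ds\ge\bar\sigma_k-\frac A{t_k}.$$
Integrate part (c), with $z=su$, against $h(s)\,ds\,d\phi$. These two bounds and (2.5) yield
$$d_j+\Big(\int_0^1b\,d\phi\Big)d_k\le Nq_{jk}^+.$$
Since $d_k\le0$ and $b\le\frac14$, it follows that $d_j+\frac14d_k\le Nq_{jk}^+$. Multiplying by $p_jp_k/p(P)$ and summing over $I\times P$, we obtain
$$\sum_{j\in I}p_jd_j+\frac{p(I)}{4p(P)}\sum_{k\in P}p_kd_k\le2NQ.$$
The fraction is less than one, and $d_k\le0$ outside $I$. Thus $\sum_{j\in J}p_jd_j\le2NQ$. Finally, $h$ is even and $\|f(su)\|\le|s|+1$, so
$$\sum_jp_j\int_{\mathbb R}\psi_j(su)h(s)\,ds=\int_{\mathbb R}\langle f(su),m\rangle h(s)\,ds\le3\|m\|.$$
Consequently, $\sum_jp_j\bar\sigma_j\le3\|m\|+2NQ+A\tau$. □

## 3. Main Results

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $H$ and $H'$ be real Hilbert spaces, let $S\subset H$ be nonempty, closed, and convex, and let $\rho,\varepsilon>0$. Suppose that $\mathscr C:S\to H'$ satisfies*
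$$\|x-y\|<\rho\ \Longrightarrow\ \|\mathscr Cx-\mathscr Cy\|\le\varepsilon,\quad\forall x,y\in S.\tag{3.1}$$
*Then there is an $(\varepsilon/\rho)$-Lipschitz mapping $\mathscr G:H\to H'$ such that*
$$\|\mathscr Cx-\mathscr Gx\|\le K\varepsilon,\quad\forall x\in S.$$

*Proof.* With $N$ and $A$ as in Section 2, set
$$R=2N+3,\qquad D=2R+5,\qquad W=4A+4ND,\qquad K=2W+1.$$
In the first two steps, $f:H\to H'$ is continuous and satisfies (2.1).

**Step 1.** We show that, for each $x\in H$, there is a point $v\in H'$ such that
$$\|v-fx\|\le R\quad\text{and}\quad\|v-M(x,e,t)\|\le t+\frac Wt\quad\text{for all }\|e\|=1,\ t\ge1.\tag{3.2}$$
The argument follows the usual proof of Kirszbraun's theorem, with Lemma 2.6 as the additional ingredient.

After translations, we may assume that $x=0$ and $f0=0$. Closed balls are weakly compact, so it suffices to treat finitely many pairs $(e_j,t_j)$. Write $M_j=M(0,e_j,t_j)$, and let $v$ minimize the continuous convex function
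$$\Phi(v)=\max_j\Big(\|v-M_j\|-t_j-\frac W{t_j}\Big)$$
on the ball $\|v\|\le R$. Suppose, for a contradiction, that $\Phi(v)>0$.

For every index attaining the maximum, we have $\|M_j-v\|>t_j+W/t_j$, and we put
$$E_j=\frac{M_j-v}{\|M_j-v\|}.$$
The subdifferential of $\Phi$ at $v$ is the convex hull of these vectors $-E_j$. By optimality, some convex combination $m=\sum_jp_jE_j$ lies in the normal cone of the ball at $v$. This means that $\langle v,m\rangle=R\|m\|$. Keep only the indices with $p_j>0$, and use the notation of Lemma 2.6. Then
$$\sum_jp_j(\langle M_j,E_j\rangle-t_j)=\langle v,m\rangle+\sum_jp_j(\|M_j-v\|-t_j)>R\|m\|+W\tau.\tag{3.3}$$

We now estimate $Q$. Since $\|M_j\|\le t_j+1$, we have $t_j\le\|M_j-v\|\le t_j+R+1$. Also $\|M_j-f(t_je_j)\|\le1$. Hence
$$\|v+t_jE_j-f(t_je_j)\|\le R+2.$$
For two indices $j,k$, put $X=\|t_jE_j-t_kE_k\|$ and $Y=\|t_je_j-t_ke_k\|$. The last inequality and (2.2) give $X\le Y+D$. Therefore
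$$-2t_jt_kq_{jk}=X^2-Y^2\le D(X+Y)\le2D(t_j+t_k),$$
so $q_{jk}^-\le D(1/t_j+1/t_k)$. Since $\|m\|\le1$, it follows that
$$Q=\|m\|^2-\Big\|\sum_jp_je_j\Big\|^2+\sum_{j,k}p_jp_kq_{jk}^-\le\|m\|+2D\tau.$$
By Lemma 2.6, the left side of (3.3) is at most
$$(3+2N)\|m\|+(4ND+4A)\tau=R\|m\|+W\tau.$$
This contradiction proves (3.2).

**Step 2.** We show that $f$ is within $2W$ of a nonexpansive mapping.

For each $x$, choose a point $vx$ satisfying (3.2). Let $x,y\in H$ and $d=\|x-y\|$. If $d<2$, then $\|vx-vy\|\le2R+2\le W$. If $d\ge2$, put $e=(y-x)/d$. The averages $M(x,e,d/2)$ and $M(y,-e,d/2)$ are taken over the same segment, so they are equal. Hence (3.2) gives
$$\|vx-vy\|^2\le\Big(d+\frac{4W}d\Big)^2\le d^2+8W+4W^2.$$
In both cases, $\|vx-vy\|^2\le d^2+2(3W/2)^2$, because $W\ge16$. Lemma 2.1 provides a nonexpansive $g$ with
$$\|gx-fx\|\le\tfrac32W+R\le2W,\quad\forall x\in H.$$

**Step 3.** We pass to the general case.

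Rescaling the domain and the range, we may assume that $\rho=\varepsilon=1$. Replacing $\mathscr C$ by $\mathscr C\circ Proj_S$, which also satisfies (3.1), we may assume that $S=H$.

Fix $\lambda\in(0,1)$. Since $H$ is a metric space, there is a locally finite continuous partition of unity $\{\varphi_i\}$ such that each $\varphi_i$ vanishes outside an open ball with some center $a_i$ and radius $(1-\lambda)/2$. The mapping
$$f_\lambda x=\sum_i\varphi_i(x)\,\mathscr Ca_i$$
is continuous, and $\|f_\lambda x-\mathscr Cx\|\le1$. If $\|x-y\|\le\lambda$ and $\varphi_i(x)\varphi_k(y)\ne0$, then $\|a_i-a_k\|<1$. Thus, for $\|x-y\|\le\lambda$,
$$\|f_\lambda x-f_\lambda y\|\le\sum_{i,k}\varphi_i(x)\varphi_k(y)\|\mathscr Ca_i-\mathscr Ca_k\|\le1.$$
Step 2, applied to $x\mapsto f_\lambda(\lambda x)$, gives a $(1/\lambda)$-Lipschitz mapping $g_\lambda$ with $\|g_\lambda x-\mathscr Cx\|\le K$ for all $x$.

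The mappings $g_\lambda$ belong to the product, over $x\in H$, of the closed balls with center $\mathscr Cx$ and radius $K$. This product is compact when each ball has its weak topology. Let $\mathscr G$ be a cluster point of $g_\lambda$ as $\lambda\uparrow1$. It is within $K$ of $\mathscr C$, and it is nonexpansive by weak lower semicontinuity of the norm. □

Taking $\rho=\varepsilon+\delta$ answers the question of the introduction.

**Corollary 3.1.** *Let $S\subset H$ be nonempty, closed, and convex, and let $\mathscr C:S\to H'$ satisfy (1.1) for one pair $\varepsilon,\delta>0$. Then $\mathscr C$ is uniformly within $K\varepsilon$ of a Banach contraction with constant $\varepsilon/(\varepsilon+\delta)$. For an MK contraction, this holds for every $\varepsilon>0$ and every corresponding $\delta$.*

On the whole space, it is enough to control pairs at one exact distance.

**Corollary 3.2.** *Let $\dim H\ge2$, $\varepsilon>0$, and $\mathscr N:H\to H$.*

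(i) *If $\|\mathscr Nx-\mathscr Ny\|\le\varepsilon$ whenever $\|x-y\|=\varepsilon$, then $\mathscr N$ is uniformly within $2K\varepsilon$ of a nonexpansive mapping.*

(ii) *If $\|\mathscr Nx-\mathscr Ny\|^2\le\langle x-y,\mathscr Nx-\mathscr Ny\rangle$ whenever $\|x-y\|=\varepsilon$, then $\mathscr N$ is uniformly within $K\varepsilon$ of a firmly nonexpansive mapping, that is, one satisfying this inequality for all pairs.*

*Proof.* (i) If $\|x-y\|\le2\varepsilon$, then, since $\dim H\ge2$, some point has distance exactly $\varepsilon$ from both $x$ and $y$. Hence $\|\mathscr Nx-\mathscr Ny\|\le2\varepsilon$. Apply Theorem 3.1 with both parameters equal to $2\varepsilon$.

(ii) For a given pair, the stated inequality is equivalent to $\|(2\mathscr Nx-x)-(2\mathscr Ny-y)\|\le\|x-y\|$. By (i), $2\mathscr N-\mathrm{Id}$ is within $2K\varepsilon$ of a nonexpansive $\mathscr G$. The mapping $(\mathrm{Id}+\mathscr G)/2$ has the required properties. □

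A standard perturbation argument now describes (1.2) when the MK condition is known at only one scale.

**Corollary 3.3.** *Let $\mathscr B$, $\mathscr N$, $\Omega$, and the control sequences be as in Lemma 2.2. Let $\mathscr C:S\to H$, not necessarily continuous, satisfy (1.1) for one pair $\varepsilon,\delta>0$. Then there is a point $\bar x\in\Omega$, independent of $x_0$ and of the control sequences, such that the iterates (1.2) satisfy*
$$\limsup_{n\to\infty}\|x_n-\bar x\|\le K\varepsilon\Big(1+\frac\varepsilon\delta\Big),\qquad\text{and}\qquad\|\bar x-Proj_\Omega\mathscr C\bar x\|\le K\varepsilon.$$

*Proof.* Take $\mathscr G$ from Corollary 3.1, put $c=\varepsilon/(\varepsilon+\delta)$, and let $\bar x=Proj_\Omega\mathscr G\bar x$. The second estimate holds because $Proj_\Omega$ is nonexpansive.

Let $\{x_n'\}$ be generated by (1.2) with $\mathscr G$ in place of $\mathscr C$. By Lemma 2.2, $x_n'\to\bar x$, and $a_n=\|x_n-x_n'\|$ satisfies
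$$a_{n+1}\le\big(1-(1-c)\beta_n\big)a_n+\beta_nK\varepsilon.$$
Thus each step multiplies $(a_n-K\varepsilon/(1-c))^+$ by at most $1-(1-c)\beta_n$. This quantity tends to zero because $\sum\beta_n=\infty$. Since $1/(1-c)=1+\varepsilon/\delta$, the first estimate follows. □

**Remark 3.1.** The mapping $x\mapsto(\varepsilon/\rho)x$ on $\mathbb R$ shows that the Lipschitz constant in Theorem 3.1 cannot be lowered, whatever finite error is allowed. The mapping $x\mapsto\varepsilon\lfloor x/\rho\rfloor$ satisfies (3.1) and is at distance at least $\varepsilon/2$ from every continuous function. So the order of the error in the theorem is also optimal. Our value of $K$ is very large, and we do not determine the best one. Nor do we claim that the error is optimal within the smaller class of mappings that are MK contractive at every scale.

**Remark 3.2.** Hypothesis (3.1) cannot be replaced by an additive inequality such as (1.3). Consider the curve $fx=(x,\sqrt{2|x|})$ in $\mathbb R^2$, of a type familiar from the theory of approximate isometries; compare [14]. It satisfies $\|fx-fy\|\le|x-y|+1$.

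Suppose that a nonexpansive $g=(g_1,g_2)$ were at bounded distance from $f$. For large $k$, we would have $g_2(4^{k+1})-g_2(4^k)\ge2^k$, and therefore
$$g_1(4^{k+1})-g_1(4^k)\le\sqrt{9\cdot16^k-4^k}\le3\cdot4^k-\tfrac16.$$
Then $g_1(4^k)-4^k\to-\infty$, a contradiction.

**Remark 3.3.** The target cannot be an arbitrary uniformly convex and uniformly smooth Banach space. A standard argument with the Mazur map (see [2] for this map) shows this. Define $f:\ell_2\to\ell_4$ by $(fx)_i=\operatorname{sgn}(x_i)\sqrt{|x_i|/2}$. Then $\|fx-fy\|_4^2\le\|x-y\|_2$, so (2.1) holds.

Suppose that $g$ is $L$-Lipschitz and within $C$ of $f$. Choose $a>0$ with $\sqrt{a/2}>La$, and let $x=a(\xi_1,\dots,\xi_n,0,\dots)$, where the $\xi_i$ are independent uniform signs. Flipping the $i$th sign shows that the mean of $\xi_i(gx)_i$ is at most $La$. Hölder's inequality then gives $n(\sqrt{a/2}-La)\le Cn^{3/4}$, which fails for large $n$.
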